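# On Second-Order Symmetric Duality under an Interiority Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order symmetric dual nondifferentiable programs of Hou and Yang, over closed convex cones and for a $C^2$ function on the whole space. Under the second-order $F$-pseudo-convexity hypotheses that give weak duality, we prove strong duality at every global primal solution that satisfies one interiority condition. The condition holds whenever the Hessian is nonsingular, and it also admits singular Hessians. No definiteness, sign or nonvanishing assumption is made. The proof rests on a structure theorem: a function that is second-order $F$-pseudo-convex wherever its Newton equation is solvable, and has at least one such point, is convex and attains its minimum. For local solutions we remove the nonvanishing assumption from the theorem of Hou and Yang. Examples show that neither interiority nor global optimality can be deleted from the main theorem.

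## 1. INTRODUCTION

The study of symmetric dual programs goes back to Dorn [7] and to Dantzig, Eisenberg, and Cottle [5]. Mond and Weir [15] gave a pair suited to pseudo-convex functions, second-order pairs are due to Mond [13] and to Bector and Chandra [2], and Mond and Schechter [14] admitted support functions in the objectives. Hou and Yang [10] combined the last two features. Their strong duality theorem concerns a three times differentiable function $f$ and a local primal solution $(\bar x,\bar y,\bar z,\bar p)$. Besides the hypotheses for weak duality, it requires that at this solution

- the Hessian $\nabla_{yy}f$ be positive or negative definite;
- $\bar p^T(\nabla_yf-\bar z)$ be nonnegative or nonpositive, respectively;
- $\nabla_yf-\bar z+\nabla_{yy}f\,\bar p\ne0$.

Later work has treated multiobjective programs (Yang, Yang, Teo, and Hou [19]), cone constraints (Kim, Lee, and Lee [12]), and mixed pairs (Agarwal, Ahmad, Gupta, and Kailey [1]). Gulati and Gupta [8] and Husain and Ahmad [11] repaired inconsistencies in theorems of this type, and Debnath, Gupta, and Ahmad [6] removed one hypothesis from a higher-order version. As far as we know, all these strong duality theorems keep a nonsingular Hessian, together with further conditions that force $\bar p=0$ in the Fritz John system. In another direction, Zălinescu [20] characterized many notions of second-order generalized convexity in terms of the gradient and Hessian at each point.

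In this article we show that, at a global solution, all three requirements can be replaced by the single condition
$$0\in\operatorname{int}\big(\nabla_yf(\bar x,y)-D+\operatorname{range}\nabla_{yy}f(\bar x,y)\big)\quad\text{for some }y,$$
where $D$ is the set over which $z$ ranges (Theorem 3.2). The function $f$ need only be $C^2$, the Hessian may be singular everywhere, and $\bar p$ may be nonzero. We do not use the Fritz John conditions. Instead we prove that second-order pseudo-convexity, defined on the whole space as in [10], has strong global consequences (Theorem 2.1). For local solutions with a nonsingular Hessian and $\bar p=0$, we show that weak duality suffices (Theorem 3.3); this yields the theorem of [10] without its third requirement.

## 2. NOTATIONS AND PRELIMINARIES

For a closed convex cone $K$, let $K^*=\{a:a^Tx\ge0\text{ for all }x\in K\}$. The normal cone to $K$ at $x\in K$ is $\{a\in-K^*:a^Tx=0\}$. For a nonempty compact convex set $C$ we write $s(x|C)=\max_{w\in C}x^Tw$, so that $\partial s(x|C)=\{w\in C:x^Tw=s(x|C)\}$.

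We call $F:\mathbb R^m\times\mathbb R^m\times\mathbb R^m\to\mathbb R$ *sublinear* if each $F_{v,y}=F(v,y,\cdot)$ is subadditive and satisfies $F_{v,y}(tb)=tF_{v,y}(b)$ for $t\ge0$. In this section $h$ is a $C^2$ function on $\mathbb R^m$.

**Definition 2.1** ([10]). The function $h$ is *second-order $F$-pseudo-convex* at $y$ if, for all $v,p\in\mathbb R^m$,
$$F_{v,y}\big(\nabla h(y)+\nabla^2h(y)p\big)\ge0\ \Longrightarrow\ h(v)\ge h(y)-\tfrac12p^T\nabla^2h(y)p.$$
It is *second-order $F$-pseudo-concave* at $y$ if $-h$ has this property.

**Definition 2.2.** A point $y$ is a *Newton point* of $h$ if $\nabla h(y)+\nabla^2h(y)p=0$ for some $p$, or equivalently, if $\nabla h(y)$ is orthogonal to $\ker\nabla^2h(y)$.

We begin with a pointwise observation of the kind made in [20].

**Lemma 2.1.** *Let $h$ be second-order $F$-pseudo-convex at $y$, let $B=\nabla^2h(y)$, and suppose $\nabla h(y)+Bp_0=0$. Then $B$ is positive semidefinite and $\inf h\ge h(y)-\frac12p_0^TBp_0$.*

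*Proof.* The inequality follows from $F_{v,y}(0)=0$. Given $d$, we have $F_{y,y}(Bd)+F_{y,y}(-Bd)\ge0$, so after a change of sign we may assume $F_{y,y}(Bd)\ge0$. Definition 2.1 with $v=y$ and $p=p_0+td$ gives $(p_0+td)^TB(p_0+td)\ge0$ for all $t>0$. Hence $d^TBd\ge0$. ∎

The next proof uses the ruling of a gradient map of constant rank, which is due to Chern and Lashof [3] and Hartman and Nirenberg [9]. Sacksteder [17] used it to prove the convexity of certain complete hypersurfaces. We include the argument in the form we need.

**Lemma 2.2.** *If $h$ is bounded below and $\nabla^2h$ is positive semidefinite at every Newton point, then $h$ is convex.*

*Proof.* Suppose that the open set $W$ on which $\nabla^2h$ has a negative eigenvalue is nonempty. Choose $y_0\in W$ at which the rank $k$ of $\nabla^2h$ is largest among points of $W$. We reach a contradiction by showing that $y_0$ is a Newton point. This is clear if $k=m$, so let $k<m$.

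Take orthonormal coordinates $y=(\alpha,\beta)\in\mathbb R^k\times\mathbb R^{m-k}$ with $\ker\nabla^2h(y_0)=\{0\}\times\mathbb R^{m-k}$. Let $\Omega$ be the open set on which the block $h_{\alpha\alpha}$ is invertible and has a negative eigenvalue. Then $y_0\in\Omega\subset W$. Thus $\nabla^2h$ has rank exactly $k$ on $\Omega$, that is,
$$h_{\beta\beta}-h_{\beta\alpha}h_{\alpha\alpha}^{-1}h_{\alpha\beta}=0\quad\text{on }\Omega.\tag{1}$$
Fix $e\in\mathbb R^{m-k}$ and put $\xi=(-h_{\alpha\alpha}^{-1}h_{\alpha\beta}e,\,e)$ on $\Omega$. This continuous vector field satisfies $(\nabla^2h)\xi=0$ and $\xi(y_0)=(0,e)$.

Near any $y_1\in\Omega$, the map $(\alpha,\beta)\mapsto(h_\alpha,\beta)$ has a $C^1$ inverse $(\sigma,\beta)\mapsto(A(\sigma,\beta),\beta)$, defined on a product of balls and taking values in $\Omega$. Its derivatives are
$$A_\sigma=h_{\alpha\alpha}^{-1},\qquad A_\beta=-h_{\alpha\alpha}^{-1}h_{\alpha\beta}.$$
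The function $\Lambda(\sigma,\beta)=h(A,\beta)-\sigma^TA$ satisfies $\Lambda_\sigma=-A$ and $\Lambda_\beta=h_\beta(A,\beta)$. So $\Lambda$ is $C^2$, and $\Lambda_{\beta\beta}=0$ by (1). Therefore $\Lambda$ is affine in $\beta$ for each $\sigma$, and so are $A$ and $A_\sigma$. Keeping $\sigma$ fixed and moving $\beta$ in the direction $e$, we find that for $\tau$ near $0$,
$$\xi\big(y_1+\tau\xi(y_1)\big)=\xi(y_1),\qquad h_{\alpha\alpha}\big(y_1+\tau\xi(y_1)\big)^{-1}\text{ is affine in }\tau.\tag{2}$$

Let $\ell(\tau)=y_0+\tau(0,e)$, and let $I$ be the largest open interval containing $0$ with $\ell(I)\subset\Omega$. The set of $\tau\in I$ with $\xi(\ell(\tau))=(0,e)$ is closed in $I$, and it is open by (2). Hence it equals $I$. By (2) again, there are matrices $A_0,A_1$ such that
$$h_{\alpha\alpha}(\ell(\tau))\,(A_0+\tau A_1)=\mathrm{Id}\qquad(\tau\in I).$$
At a finite endpoint of $I$ this identity would persist by continuity. The block $h_{\alpha\alpha}$ would then be invertible there, with the same inertia as at nearby points, so the endpoint would be mapped into $\Omega$. This contradicts maximality, and so $I=\mathbb R$.

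Since $(\nabla^2h)\xi=0$, the function $h\circ\ell$ is affine on $\mathbb R$. It is bounded below, hence constant, and $e^Th_\beta(y_0)=0$. As $e$ was arbitrary, $y_0$ is a Newton point. ∎

**Lemma 2.3.** *Let $h$ be convex and constant on no line, with $\inf h=0$. Suppose that for every $y$ there is a $p$ with*
$$2\nabla h(y)^Tp-p^T\nabla^2h(y)p\ge2h(y).\tag{3}$$
*Then $h$ has a unique minimizer, and $\nabla^2h$ is positive definite there.*

*Proof.* Being bounded below, $h$ is affine on no line. By [16, Corollaries 13.4.2 and 14.2.2], such a convex function admits a nonempty open set $O$ of vectors $q$ for which $h(y)-q^Ty\to\infty$ as $|y|\to\infty$. Fix $q\in O$, and for $0<\tau<1$ put
$$M(\tau)=\max_y\{q^Ty-h(y)/\tau\}.$$
Since $h/\tau\ge h$, the maximum is attained at some $y_\tau$, and $\nabla h(y_\tau)=\tau q$. The function $M$ is continuous, because it is a finite convex function of $1/\tau$.

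We claim that $M$ is also convex in $\tau$. Given $\tau_0$, write $y=y_{\tau_0}$, take $p$ from (3), and set
$$y(\tau)=y+(\tau-\tau_0)p/\tau_0,\qquad\mu(\tau)=q^Ty(\tau)-h(y(\tau))/\tau.$$
Then $\mu\le M$, with equality at $\tau_0$, and
$$\mu'(\tau_0)=\frac{h(y)}{\tau_0^2},\qquad\mu''(\tau_0)=\frac{2\nabla h(y)^Tp-p^T\nabla^2h(y)p-2h(y)}{\tau_0^3}\ge0.\tag{4}$$
If $M$ were not convex, then for some affine function $\lambda$ and some $\varepsilon>0$, the function $M-\lambda+\varepsilon\tau^2$ would have a local maximum at a point $\tau_0\in(0,1)$. So would $\mu-\lambda+\varepsilon\tau^2$, contrary to (4). This proves the claim.

By (4), $h(y_\tau)/\tau^2$ is a subgradient of $M$ at $\tau$, so it is nondecreasing in $\tau$. Thus, for some constant $c$,
$$h(y_\tau)\le c\tau^2\qquad(0<\tau\le\tfrac12).$$
A convex function on $(0,1)$ is bounded below, and $q^Ty_\tau-h(y_\tau)\ge M(\tau)$. Since $q\in O$, the points $y_\tau$ are bounded. Along a sequence $\tau\downarrow0$ they converge to a minimizer $y^*$ of $h$.

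Let $d\in\ker\nabla^2h(y^*)$ and $\theta\in\mathbb R$. Along the same sequence, Taylor's formula and the continuity of $\nabla^2h$ give
$$0\le h(y_\tau+\theta\tau d)\le\tau^2\big(c+\theta q^Td+o(1)\big).$$
As $\theta$ is arbitrary, $q^Td=0$. Hence each $q\in O$ is orthogonal to the kernel of the Hessian at some minimizer.

The gradient vanishes on the convex set of minimizers. So the difference of two minimizers lies in the kernel of the Hessian at every minimizer. It is therefore orthogonal to the open set $O$, and is zero. Thus $y^*$ is unique. The kernel of $\nabla^2h(y^*)$ is then orthogonal to all of $O$, and is trivial. ∎

**Theorem 2.1.** *Let $h\in C^2(\mathbb R^m)$ have at least one Newton point. Suppose that at each Newton point $h$ is second-order $F$-pseudo-convex for some sublinear $F$, which may depend on the point. Then $h$ is convex. Moreover, let*
$$N=\{d:h(y+td)=h(y)\text{ for all }y,t\}.$$
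*The restriction of $h$ to $N^\perp$ has a unique minimizer, a positive definite Hessian at that minimizer, and bounded level sets.*

*Proof.* By Lemmas 2.1 and 2.2, $h$ is bounded below and convex. We may assume $\inf h=0$. At a Newton point, Lemma 2.1 gives (3) with $p=-p_0$. At any other point there is a $d\in\ker\nabla^2h(y)$ with $\nabla h(y)^Td>0$, and a large multiple of $d$ satisfies (3).

Projecting $p$ onto $N^\perp$ shows that the restriction also satisfies (3). A finite convex function that is constant on one line is constant on every parallel line [16, Corollary 8.6.1], so the restriction is constant on no line. Now Lemma 2.3 applies. Finally, a finite convex function with a unique minimizer has bounded level sets. ∎

We now state the programs. Let $f\in C^2(\mathbb R^n\times\mathbb R^m)$, and let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets. Let $K\subset X\subset\mathbb R^n$ and $Q\subset Y\subset\mathbb R^m$ be closed convex cones.

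**Primal Problem (P):**
$$\begin{aligned}\text{Minimize}\quad&\Phi(x,y,z,p)=f(x,y)+s(x|C)-y^Tz-\tfrac12p^T\nabla_{yy}f(x,y)p\\ \text{subject to}\quad&g:=\nabla_yf(x,y)-z+\nabla_{yy}f(x,y)p\in-Q^*,\\&y^Tg\ge0,\qquad z\in D,\qquad x\in X.\end{aligned}$$

**Dual Problem (D):**
$$\begin{aligned}\text{Maximize}\quad&\Psi(u,v,w,r)=f(u,v)-s(v|D)+u^Tw-\tfrac12r^T\nabla_{xx}f(u,v)r\\ \text{subject to}\quad&a:=\nabla_xf(u,v)+w+\nabla_{xx}f(u,v)r\in K^*,\\&u^Ta\le0,\qquad w\in C,\qquad v\in Y.\end{aligned}$$

The pair in [10] is the case $K=\mathbb R^n_+$, $Q=\mathbb R^m_+$, $X=\mathbb R^n$, $Y=\mathbb R^m$. Replacing $f$ by $(v,u)\mapsto-f(u,v)$ and exchanging $(C,K,X)$ with $(D,Q,Y)$ interchanges the two problems.

## 3. SYMMETRIC DUALITY

We use the hypotheses of [10, Theorem 3.1] in the following form. The functionals may depend on the feasible point.

**(H1)** For each feasible point $(x,y,z,p)$ of (P), the function $f(x,\cdot)-(\cdot)^Tz$ is second-order $G$-pseudo-concave at $y$, for some sublinear $G$ with $G_{v,y}(b)+b^Ty\ge0$ for all $v\in Y$ and $b\in Q^*$.

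**(H2)** For each feasible point $(u,v,w,r)$ of (D), the function $f(\cdot,v)+(\cdot)^Tw$ is second-order $F$-pseudo-convex at $u$, for some sublinear $F$ with $F_{x,u}(b)+b^Tu\ge0$ for all $x\in X$ and $b\in K^*$.

Put
$$L(x,v)=f(x,v)+s(x|C)-s(v|D),\qquad V(x)=\sup_{v\in Q}L(x,v),$$
and let $S(x)$ be the set of $v\in Q$ at which the supremum is attained. The first theorem and its proof are those of [10], written for cones.

**Theorem 3.1 (Weak Duality).** *Assume (H1) and (H2). Feasible points of (P) and (D) satisfy, respectively,*
$$\Phi(x,y,z,p)\ge L(x,v')\quad(v'\in Y),\qquad\Psi(u,v,w,r)\le L(x',v)\quad(x'\in X).\tag{5}$$
*In particular, $\inf(P)\ge\sup(D)$.*

*Proof.* For $v'\in Y$ we have $G_{v',y}(-g)\ge y^Tg\ge0$. Hence
$$f(x,v')-z^Tv'\le f(x,y)-z^Ty-\tfrac12p^T\nabla_{yy}f(x,y)p.$$
Since $z^Tv'\le s(v'|D)$, the first inequality follows. The second is symmetric. Now take $v'=v$ and $x'=x$. ∎

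**Definition 3.1.** A point $x\in X$ is *regular for (P)* if, for some $y\in\mathbb R^m$,
$$0\in\operatorname{int}\{\nabla_yf(x,y)-z+\nabla_{yy}f(x,y)p:\ z\in D,\ p\in\mathbb R^m\}.\tag{6}$$
A point $v\in Y$ is *regular for (D)* if, for some $u\in\mathbb R^n$,
$$0\in\operatorname{int}\{\nabla_xf(u,v)+w+\nabla_{xx}f(u,v)r:\ w\in C,\ r\in\mathbb R^n\}.$$

If $\nabla_{yy}f(x,y)$ is nonsingular for even one $y$, then $x$ is regular, since the set in (6) is $\mathbb R^m$.

**Lemma 3.1.** *Assume (H1), and let $\bar x$ be regular for (P). Then $L(\bar x,y)\to-\infty$ as $|y|\to\infty$. Moreover, there are a neighborhood $U$ of $\bar x$ in $X$ and a number $\rho>0$ such that, for all $x\in U$:*

(i) *$f(x,\cdot)$ is concave on $\mathbb R^m$;*

(ii) *$S(x)$ is a nonempty compact convex subset of $\{v:|v|\le\rho\}$;*

(iii) *for each $v\in S(x)$ there is a $z\in D$ such that $(x,v,z,0)$ is feasible for (P) and $\Phi(x,v,z,0)=V(x)$.*

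*Proof.* For $x\in X$ and $z\in D$, put $h_{x,z}(y)=z^Ty-f(x,y)$. Every Newton point of $h_{x,z}$ gives a feasible point of (P) with $g=0$. By (H1), Theorem 2.1 therefore applies to $h_{x,z}$ as soon as this function has one Newton point.

Let (6) hold at $(\bar x,y_0)$. Then $y_0$ is a Newton point of $h=h_{\bar x,z_0}$ for some $z_0\in D$. Let $N$ be the subspace in Theorem 2.1. For $d\in N$ we have $\nabla_{yy}f(\bar x,y_0)d=0$ and $d^T\nabla_yf(\bar x,y_0)=d^Tz_0$. If $d\ne0$, some element of the set in (6) has negative inner product with $d$. Consequently
$$s(d|D)-z_0^Td>0\qquad(d\in N\setminus\{0\}).\tag{7}$$
Now
$$s(\bar x|C)-L(\bar x,y)=h(y)+\big[s(y|D)-z_0^Ty\big],$$
where $h$ is bounded below and the bracket is nonnegative. Suppose this sum stays bounded above along a sequence with $|y_j|\to\infty$. Then both terms are bounded. By Theorem 2.1 the projections of $y_j$ onto $N^\perp$ are bounded, so a subsequence of $y_j/|y_j|$ converges to a unit vector in $N$. By (7) the bracket tends to infinity along this subsequence, a contradiction. This proves the first assertion.

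Choose $\rho$ so that $L(\bar x,y)<L(\bar x,0)$ for $|y|=\rho$. By compactness, for all $x$ in a neighborhood $U$ of $\bar x$ in $X$,
$$L(x,y)<L(x,0)\qquad(|y|=\rho).\tag{8}$$
For such $x$, the function $L(x,\cdot)$ has a local maximizer $y$ with $|y|<\rho$. Taking directional derivatives there gives $z:=\nabla_yf(x,y)\in\partial s(y|D)\subset D$. Thus $y$ is a critical point, and hence a Newton point, of $h_{x,z}$. Theorem 2.1 gives (i).

By concavity, (8) extends to $|y|\ge\rho$. Since $0\in Q$, (ii) follows. Finally, the optimality condition for $v\in S(x)$ provides $z\in\partial s(v|D)$ such that $\nabla_yf(x,v)-z$ is normal to $Q$ at $v$. This is (iii). ∎

**Theorem 3.2 (Strong Duality).** *Assume (H1) and (H2). Let $(\bar x,\bar y,\bar z,\bar p)$ be a global optimal solution of (P) such that $\bar x$ is regular for (P). Then there exist $\bar v\in Q$, $\tilde z\in D$, and $\bar w\in C$ such that*

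(i) *$(\bar x,\bar v,\tilde z,0)$ is a global optimal solution of (P);*

(ii) *$(\bar x,\bar v,\bar w,0)$ is a global optimal solution of (D);*

(iii) *$\min(P)=\max(D)=L(\bar x,\bar v)$.*

*Proof.* Take $U$ from Lemma 3.1. Part (iii) of that lemma gives $V\ge\min(P)$ on $U$, while (5) gives $V(\bar x)\le\min(P)$. Hence
$$V(x)\ge V(\bar x)=\min(P)\qquad(x\in U).\tag{9}$$
We differentiate this inequality in the manner of Danskin [4]. For $x\in X$ and $v\in S(\bar x)$, define
$$\Gamma(x,v)=(x-\bar x)^T\nabla_xf(\bar x,v)+s(x|C)-s(\bar x|C).$$
This function is continuous, and it is convex in $x$. Fix $x\in X$ and write $x_t=\bar x+t(x-\bar x)$, which lies in $U$ for small $t>0$.

First, $\Gamma(x,\cdot)$ is concave on $S(\bar x)$. Indeed, $L(x_t,\cdot)$ is concave and $L(\bar x,\cdot)$ is constant on $S(\bar x)$. So $[f(x_t,\cdot)-f(\bar x,\cdot)]/t$ is concave on $S(\bar x)$, and we may let $t\downarrow0$.

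Next, choose $v_t\in S(x_t)$. By Lemma 3.1(ii), $v_t\to v\in Q$ along a sequence $t\downarrow0$. By (9),
$$L(x_t,v_t)\ge V(\bar x)\ge L(\bar x,v_t).$$
Passing to the limit shows that $v\in S(\bar x)$. The same inequalities and the convexity of $s(\cdot|C)$ give
$$0\le\frac{f(x_t,v_t)-f(\bar x,v_t)}t+s(x|C)-s(\bar x|C)\longrightarrow\Gamma(x,v).$$
Thus $\max_{v\in S(\bar x)}\Gamma(x,v)\ge0$ for every $x\in X$.

Since $X$ is convex, $S(\bar x)$ is compact and convex, and $\Gamma$ is continuous and convex-concave, the minimax theorem [18] gives
$$\max_{v\in S(\bar x)}\inf_{x\in X}\Gamma(x,v)=\inf_{x\in X}\max_{v\in S(\bar x)}\Gamma(x,v)\ge0.$$
So there is a $\bar v\in S(\bar x)$ for which $\bar x$ minimizes the convex function $x^T\nabla_xf(\bar x,\bar v)+s(x|C)$ over $X$. Hence there is a $\bar w\in C$ with
$$\bar x^T\bar w=s(\bar x|C),\qquad\nabla_xf(\bar x,\bar v)+\bar w\in X^*\subset K^*,\qquad\bar x^T\big(\nabla_xf(\bar x,\bar v)+\bar w\big)=0.\tag{10}$$
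Therefore $(\bar x,\bar v,\bar w,0)$ is feasible for (D), with value $L(\bar x,\bar v)=V(\bar x)=\min(P)$. Theorem 3.1 gives (ii) and (iii), and Lemma 3.1(iii) gives (i). ∎

By symmetry, the converse duality theorem holds at every global solution $(\bar u,\bar v,\bar w,\bar r)$ of (D) for which $\bar v$ is regular. We can also give conditions under which no solution has to be assumed.

**Corollary 3.1 (Existence).** *Assume (H1) and (H2). If every $x\in X$ is regular for (P) and some $v_0\in Y$ is regular for (D), then both problems have global optimal solutions and $\min(P)=\max(D)$.*

*Proof.* By Lemma 3.1(iii) and (5), $V(x)$ is the least value of $\Phi$ over feasible points with first component $x$, and $V(x)\ge L(x,v_0)$. By the symmetric form of Lemma 3.1, $L(x,v_0)\to\infty$ as $|x|\to\infty$. As $V$ is lower semicontinuous, it attains its minimum on $X$. Now apply Theorem 3.2. ∎

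We turn to local solutions. The next theorem uses neither (H1) nor (H2).

**Theorem 3.3 (Local Solutions).** *Let $(\bar x,\bar y,\bar z,0)$ be a local optimal solution of (P), and let $H=\nabla_{yy}f(\bar x,\bar y)$ be nonsingular. Then $\bar y\in Q$, and there is a $\bar w\in C$ such that $(\bar x,\bar y,\bar w,0)$ is feasible for (D) with the same objective value. If $\inf(P)\ge\sup(D)$, both points are global optimal solutions.*

*Proof.* Put $\bar g=\nabla_yf(\bar x,\bar y)-\bar z$. Near the given solution we may use $g$ as a variable in place of $p$, by setting
$$p=\nabla_{yy}f(x,y)^{-1}\big(g-\nabla_yf(x,y)+z\big).$$
A perturbation of $(\bar x,\bar y,\bar z,\bar g)$ of size $O(t)$ gives $p=O(t)$, so the last term of $\Phi$ is $O(t^2)$.

Varying only $z$ along segments in $D$ gives $\bar y^T\bar z=s(\bar y|D)$. Varying only $x$ along segments in $X$ shows that $\bar x$ minimizes $x^T\nabla_xf(\bar x,\bar y)+s(x|C)$ over $X$. Thus (10) holds with $\bar v=\bar y$ for some $\bar w\in C$, and both objective values equal $L(\bar x,\bar y)$. It remains to prove $\bar y\in Q$.

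Suppose not. Then $\bar y^Tb>0$ for some $b\in-Q^*$. Keep $x=\bar x$ and $z=\bar z$, and put $g=\bar g+tb$ and $y=\bar y+t\eta$. This point is feasible for small $t>0$ provided that $\bar y^Tb+\eta^T\bar g>0$.

If $\bar g\ne0$, take $\eta=-\theta\bar g$ with $0<\theta|\bar g|^2<\bar y^Tb$. The objective changes by $-t\theta|\bar g|^2+O(t^2)$, which is negative for small $t$.

If $\bar g=0$, every $\eta$ is admissible and $p=t(H^{-1}b-\eta)+o(t)$. The objective changes by
$$\tfrac12t^2\big[\eta^TH\eta-(H^{-1}b-\eta)^TH(H^{-1}b-\eta)\big]+o(t^2)=t^2\big[b^T\eta-\tfrac12b^TH^{-1}b\big]+o(t^2).$$
This is negative for small $t$ if $\eta=-\theta b$ with $\theta$ large. Both cases contradict local optimality. ∎

**Corollary 3.2.** *Suppose $\inf(P)\ge\sup(D)$. Let $(\bar x,\bar y,\bar z,\bar p)$ be a local optimal solution of (P), and put $H=\nabla_{yy}f(\bar x,\bar y)$. Assume either that $H$ is positive definite and $\bar p^T(\nabla_yf(\bar x,\bar y)-\bar z)\ge0$, or that $H$ is negative definite and $\bar p^T(\nabla_yf(\bar x,\bar y)-\bar z)\le0$. Then $\bar p=0$, and all conclusions of Theorem 3.3 hold.*

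*Proof.* Let $\bar g=\nabla_yf(\bar x,\bar y)-\bar z+H\bar p$. Replacing $\bar p$ by $\bar p+tH^{-1}\bar g$ replaces $\bar g$ by $(1+t)\bar g$, which preserves feasibility for $|t|<1$. Differentiating $\Phi$ at $t=0$ gives
$$0=\bar p^T\bar g=\bar p^T\big(\nabla_yf(\bar x,\bar y)-\bar z\big)+\bar p^TH\bar p.$$
Either assumption forces $\bar p=0$. ∎

**Remark 3.1.** Removing the requirement $\bar g\ne0$ matters. If $Y=\mathbb R^m$ and (H1) holds, the proof of Theorem 3.1 shows that at every feasible point $(x,y,z,0)$, the point $y$ maximizes $f(x,\cdot)-(\cdot)^Tz$ on $\mathbb R^m$. Hence $g=0$ there. So if conditions (7) and (8) of [10] are imposed at all points, the hypotheses of [10, Theorem 3.2] cannot hold together. Those conditions may also be read as applying only to pairs of feasible points. Corollary 3.2 covers that reading too, since it uses only weak duality.

## 4. SPECIAL CASES

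We list some choices of the data and then examine the hypotheses of Theorem 3.2.

(i) If $K$ and $Q$ are the nonnegative orthants, $X=\mathbb R^n$, and $Y=\mathbb R^m$, then Corollary 3.2 gives all conclusions of [10, Theorem 3.2], without third derivatives and without $\bar g\ne0$.

(ii) If $X=K$ and $Y=Q$, we obtain a cone-constrained pair. For orthants and $C=\{0\}$, $D=\{0\}$, it is of the type studied in [2].

(iii) A convex quadratic function $h$ with Hessian $B$ satisfies
$$h(v)-h(y)+\tfrac12p^TBp-(v-y)^T\big(\nabla h(y)+Bp\big)=\tfrac12(v-y-p)^TB(v-y-p)\ge0.\tag{11}$$
So when $X=K$ and $Y=Q$, every convex-concave quadratic $f$ satisfies (H1) and (H2), with $G_{v,y}(b)=(v-y)^Tb$ and $F_{x,u}(b)=(x-u)^Tb$.

**Example 4.1** (Singular Hessians and the need for the interior). Let $K=\mathbb R_+$, $Q=\mathbb R^2_+$, and $C=\{0\}$. Let $D$ be the closed unit disc, and let
$$f(x,y)=\tfrac12x^2-\tfrac12(y_1-1)^2+cy_2.$$
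The Hessian $\nabla_{yy}f$ is singular everywhere, and the set in (6) is $\mathbb R\times[c-1,c+1]$. Take $X=K$ and $Y=Q$. If $|c|<1$, then (iii) and Corollary 3.1 show that both problems are solvable with equal values.

Now let $c=1$, so that $0$ is a boundary point of the set in (6). The primal point $(0,(1,0),(0,1),0)$ is feasible with value $0$. For $t\ge0$, the dual point $(0,(1,t),0,0)$ is feasible with value $t-\sqrt{1+t^2}$, which tends to $0$ as $t\to\infty$. Thus $\min(P)=\sup(D)=0$. However, by (5), every dual feasible point satisfies
$$\Psi\le L(0,v)=-\tfrac12(v_1-1)^2+v_2-|v|<0.$$
So (D) has no optimal solution.

The same failure occurs for $X=\mathbb R$ and $Y=\mathbb R^2$, the setting of [10]. For $c=1$, primal feasibility forces $z=(0,1)$, and $y^*=(1,0)\in Q$ then maximizes $f(x,\cdot)-(\cdot)^Tz$. Applying (11) with $v$ equal to a minimizer shows that (H1) and (H2) hold with $G_{v,y}(b)=(y^*-y)^Tb$ and $F_{x,u}(b)=-ub$.

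**Example 4.2** (Nonzero $\bar p$ and the need for global optimality). Let $K=Q=\mathbb R_+$, $X=Y=\mathbb R$, $C=D=\{0\}$, and $f(x,y)=\frac12x^2-h(y)$. Here $h$ is smooth with $h(0)=h'(0)=0$, and $h''$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $\frac12$ on $[2,\infty)$. Every $x$ is regular. The function
$$E=\frac{(h')^2}{2h''}-h\qquad\text{satisfies}\qquad E'=-\frac12\Big(\frac{h'}{h''}\Big)^2h'''\ge0.$$
So $E\ge0$, with $E=0$ on $(-\infty,1]$ and $E$ equal to a positive constant on $[2,\infty)$.

Take $F_{x,u}(b)=-ub$ and $G_{v,y}(b)=-yb$. Then (H2) holds as in Example 4.1. If $y\ne0$ and $-y(h'(y)+h''(y)p)\ge0$, then $|p|\ge|h'(y)|/h''(y)$, and hence
$$h(y)-\tfrac12h''(y)p^2\le-E(y)\le0\le h(v)\qquad\text{for all }v.$$
The case $y=0$ is immediate. So (H1) holds, and $\Phi\ge0$ on the feasible set.

The points $(0,y,0,-y)$ with $y\le1$ are global solutions of (P) with value $0$. They have $\bar g=0$, and $\bar p\ne0$ unless $y=0$. Theorem 3.2 applies to each of them. Since $\Psi\le L(0,v)=-h(v)$, every dual solution has $v=0$. Thus Theorem 3.2 cannot assert $\bar p=0$ or $\bar v=\bar y$.

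For $y>0$, feasibility forces $g=0$, and then $\Phi=\frac12x^2+E(y)$. Consequently each point $(0,y,0,-h'(y)/h''(y))$ with $y>2$ is a local solution with a negative definite Hessian, and its value exceeds $\max(D)$. So equality of the objective values can fail at a local solution, and the condition $\bar p=0$ cannot be omitted from Theorem 3.3.
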